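# The Delay of Network Coding over Line Networks with Any Field Size and Any Number of Worst Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a batch of $n$ packets over a line of independent erasure links using random linear network coding. The expected delay is known to exceed the min-cut time by a bounded amount when one link is strictly worse than the others and the field is idealized as infinite. We remove both assumptions. For every field size and every fixed line with erasure probabilities in $(0,1)$, we determine the expected delay up to an error $O(n^{-1/2})$. The excess over the min-cut time consists of a multiple of $\sqrt n$, present only when the worst link is repeated, and an explicit constant that contains the cost of the finite field. We also show that the excess is non-decreasing in $n$ and bound it for every $n$. The proofs use an exact formula for the distribution of the delay, which also describes its fluctuations.

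## I. Introduction

Practical network codes combine packets in batches [1], so the user waits until a whole batch can be decoded. We study this time, $T_n$, for $n$ packets crossing a line of $\ell$ links with erasure probabilities $p_1,\dots,p_\ell$, when every node codes at random over a field with $Q$ elements. Put $p=\max_i p_i$. Random coding attains the min-cut rate $1-p$ [2], [3], so

$$\mathbb E T_n=\frac{n}{1-p}+D_Q(n),\tag{1}$$

where the *delay function* $D_Q(n)$ is sublinear in $n$.

Dikaliotis, Dimakis, Ho and Effros [4], [5] showed that, when the worst link is unique, the delay function is non-decreasing and at most $\sum_{i:p_i<p}p/(p-p_i)$. Their analysis counts a received packet as innovative whenever the sender has higher rank than the receiver. We call this the case $Q=\infty$. Repeated worst links were left open in [4]; for two identical links, growth of order $\sqrt n$ was known from [3]. Heidarzadeh and Banihashemi [6] pointed out that the innovation assumption fails over small fields, and they gave upper bounds for $Q=2$. For a fixed number of identical links, their high-probability bound on the excess delay has order $n^{2/3}(\log n)^{1/3}$.

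In this work we allow any field and any number of worst links. Let $k$ be the number of links with $p_i=p$, and define

$$\Phi_Q=\sum_{j\ge1}\left[\frac{\ell-1}{pQ^j+1-p}+\sum_{i=1}^{\ell}\frac{p_i}{p(1-p_i)Q^j-(1-p)p_i}\right],\qquad \kappa=\sum_{j\ge1}\frac1{Q^j-1}<1.61,$$

both being zero for $Q=\infty$. Set

$$\bar D_Q=\sum_{i:\,p_i<p}\frac{p}{p-p_i}+\Phi_Q .$$

Let $\varphi$ be the standard normal density. Let $\xi_k$ be the largest eigenvalue of a $k\times k$ matrix from the Gaussian unitary ensemble (GUE), that is, the largest coordinate of a vector with density

$$\frac1{1!\,2!\cdots k!}\prod_{i<j}(y_i-y_j)^2\prod_i\varphi(y_i).$$

Write $F_k$ for its distribution function, $\mu_k=\mathbb E\xi_k$ and $\nu_k=\mathbb E\xi_k^2$. Our main results are the following two theorems.

**Theorem 1.** *Let $0<p_i<1$ for all $i$, and let $Q$ be a prime power or $\infty$.*

*(a) The delay function is non-decreasing, and for every $n\ge1$*

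$$D_Q(n)\le \bar D_Q+\frac{k-1+2\sqrt{(k-1)p(n+\kappa)}}{1-p}.$$

*(b) As $n\to\infty$ with the network and the field fixed,*

$$D_Q(n)=\frac{\mu_k\sqrt{pn}}{1-p}+\bar D_Q+\frac{k-1}{2}+\frac{(1+p)(\nu_k-k)}{6(1-p)}+O(n^{-1/2}).$$

Since $\mu_1=0$ and $\nu_1=1$, a unique worst link gives $D_Q(n)\uparrow\bar D_Q$. For $Q=\infty$ this is the result of [4]. For finite $Q$ the limit is strictly larger, so the bound of [4] does not carry over. Since $\mu_2=2/\sqrt\pi$ and $\nu_2=2$, two worst links give

$$D_Q(n)=\frac{2}{1-p}\sqrt{\frac{pn}{\pi}}+\bar D_Q+\frac12+O(n^{-1/2}).$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold with constants that depend on the network and the field.*

*(a) For all $n\ge1$ and $0\le u\le\sqrt n$,*

$$\mathbb P\big(|T_n-\mathbb ET_n|>u\sqrt n\big)\le Ce^{-cu^2}.$$

*(b) Put $\sigma=\sqrt{pn}$, $x=((1-p)t-n)/\sigma$ and*

$$K(x)=(1-p)\Big(\bar D_Q+\frac k2-1\Big)+\frac{1+p}{6}(x^2-k).$$

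*Then, uniformly over integers $t\ge0$,*

$$\mathbb P(T_n\le t)=F_k(x)-\frac{F_k'(x)K(x)}{\sigma}+O(1/n).\tag{2}$$

*The absolute errors in (2) sum over $t$ to $O(n^{-1/2})$.*

For the deviations of order $n^{3/4}$ considered in [4], part (a) replaces the probability bound $O(1/n)$ by $Ce^{-c\sqrt n}$.

The appearance of $\xi_k$ at leading order is not new. It is known for identical queues in series [7]–[9], for several slow servers [10], for random words [11], and for variants of the $q$-TASEP particle system [12]. The expected value in [11] also has a constant term analogous to that of [4] when the letter probabilities are distinct. We have not found in earlier work the constant $\Phi_Q$, or the constant term for a general number of worst links, even for $Q=\infty$.

Our starting point is that the ranks at the nodes, after a time shift at each node, form a special case of the stochastic higher spin six vertex model [13], [14]. The tools used to solve it come from that literature: duality and nested contour integrals [15], $q$-Whittaker operators [16], [17], and the use of orthogonality to obtain an integral for a distribution [18]. We derive the formulas we need for the parameters of the coding problem. The upper bound uses the output theorem of Hsu and Burke [19] and a standard optimization over stationary systems, as in [20].

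Section II describes the model. Section III proves the two theorems, and Section IV discusses their consequences and limitations. The longer calculations are in the Appendix.

## II. Model

The nodes are $N^{(1)},\dots,N^{(\ell+1)}$, and link $i$ joins $N^{(i)}$ to $N^{(i+1)}$. Erasures are independent across links and time slots. The source $N^{(1)}$ starts with $n$ packets. In each slot, every node but the last sends a linear combination of the packets it held at the end of the previous slot. The coefficients are independent and uniform on $\mathbb F_Q$. The delay $T_n$ is the first slot after which $N^{(\ell+1)}$ has rank $n$.

We use the notation

$$q=1/Q,\qquad a_i=1-p_i,\qquad a=1-p,\qquad \alpha_i=a_i/p_i,\qquad\alpha=a/p,$$

and $(x)_m=\prod_{j=0}^{m-1}(1-xq^j)$ for $0\le m\le\infty$, with $0^0=1$. The positive constants $c,C$ do not depend on $n$ or $t$.

Let $X_i(t)$ be the rank at the receiving end of link $i$ after slot $t$, and let $X_0=n$. The spans held by the nodes are nested, and each transmitted packet is uniform in the sender's span. The ranks can therefore be generated from $X_1(0)=\dots=X_\ell(0)=0$ by

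$$X_i(t+1)=X_i(t)+\mathbf 1\Big\{U_{i,t+1}<a_i\big(1-q^{X_{i-1}(t)-X_i(t)}\big)\Big\},\tag{3}$$

where the $U_{i,t}$ are independent and uniform on $[0,1]$. For $q=0$ this is the queueing model of [4].

The *saturated* chain is (3) with $X_0=\infty$. For this chain put $R_t=X_\ell(t)$ and $S_N=\min\{t:R_t\ge N\}$. Let $\eta_1,\eta_2,\dots$ be independent of each other and of the chain, with $\mathbb P(\eta_j=m)=(1-q^j)q^{jm}$ for $m\geq 0$. Put $\chi_n=\eta_1+\dots+\eta_n$ and $\chi=\sum_{j\geq 1}\eta_j$, so that $\mathbb E\chi=\kappa$.

**Lemma 1.** *$T_n$ has the law of $S_{n+\chi_n}$. Moreover, if $q>0$, then $\mathbb P(\chi\le m)=(q^{m+1})_\infty$ for every integer $m$.*

*Proof.* If $q=0$, the ranks are those of the saturated chain truncated at $n$, and the claim follows. Suppose $q>0$, and regard the source's transmissions as independent formal symbols. The ranks with respect to these symbols follow the saturated chain. After $t$ slots the destination thus has coefficient matrix $MG$, where $M$ has rank $R_t$ and $G$ is an independent uniform $t\times n$ matrix. Given $M$, the row space of $MG$ is distributed as the span of $R_t$ uniform vectors in $\mathbb F_Q^n$.

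A uniform vector lies in a given subspace of codimension $j$ with probability $q^j$. Hence the number of vectors needed to span $\mathbb F_Q^n$ has the law of $n+\chi_n$, which proves the first claim. For $m\ge0$, a uniform $(n+m)\times n$ matrix has rank $n$ with probability $(q^{m+1})_n$; now let $n\to\infty$. For $m<0$ both sides vanish. ∎

## III. General Line Networks

### A. Proof of Theorem 1(a)

We begin with the exact law of the delay. Let $\gamma_r$ be the positively oriented boundary of $\{|z|<r,\ \operatorname{Re}z>-1/2\}$. Put

$$f(z)=\frac{(1+z)^t}{(-z)_\infty^{\ell-1}},\qquad \zeta=\prod_{j=1}^\ell\frac{\alpha_j}{z_j}.$$

For $r>\max_i\alpha_i$ and an entire function $\phi$, define

$$\mathcal I[\phi]=\frac{(q)_\infty^\ell}{\ell!}\oint_{\gamma_r^\ell}\phi(\zeta)\,\frac{\prod_{i\ne j}(z_i/z_j)_\infty}{\prod_{i,j}(\alpha_i/z_j)_\infty}\prod_{j=1}^\ell\frac{f(z_j)}{f(\alpha_j)}\frac{dz_j}{2\pi\mathrm i z_j}.\tag{4}$$

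**Proposition 1.** *For all $n\ge1$ and $t\ge0$,*

$$\mathbb P(R_t\ge n+\chi)=\mathcal I[\zeta^n],\qquad \mathbb P(T_n\le t)=\mathcal I\left[\zeta^n\frac{(q^{n+1}\zeta)_\infty}{(q^{n+1})_\infty}\right].$$

*Proof.* See the Appendix. ∎

The integral is symmetric in the $\alpha_i$, so the order of the links does not affect the law of $T_n$. For $Q=\infty$ this is the interchangeability of queues [21]. From now on we assume $p_1=\dots=p_k=p$.

The right side of (3) is non-decreasing in $X_{i-1}(t)$ and in $a_i$. It is also non-decreasing in $X_i(t)$, because a rank grows by at most one in a slot. Thus chains driven by the same variables $U_{i,t}$ remain ordered coordinatewise. Adding a constant to all coordinates does not change the dynamics.

Let $\tau$ be the slot of the first success on link 1. The saturated chain is then at $(1,0,\dots,0)\le(1,\dots,1)$. Comparison with the chain restarted from $(1,\dots,1)$ gives $S_{N+1}\ge\tau+S_N^*$, where $S_N^*$ is a copy of $S_N$. Hence $\mathbb ES_{N+1}\ge \mathbb ES_N+1/a$. Since $\chi_{n+1}\ge\chi_n$, Lemma 1 gives $\mathbb ET_{n+1}\ge\mathbb ET_n+1/a$. So $D_Q$ is non-decreasing and non-negative.

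For the upper bound, consider the *slowed* chain $X'$, which is the saturated chain with $a_1$ replaced by some $\lambda\in(0,a)$. Put $z=\lambda/(1-\lambda)$. The differences $Y_i=X'_{i-1}-X'_i$, $2\le i\le\ell$, count the innovative packets waiting at the relays.

**Proposition 2.** *The chain $(Y_2,\dots,Y_\ell)$ has a stationary law in which the coordinates are independent, with marginals*

$$\pi_i(m)=\frac{(z/\alpha_i)_\infty}{(-z)_\infty}\,\frac{(-\alpha_i)_m}{(q)_m}\Big(\frac z{\alpha_i}\Big)^m,\qquad m\geq 0.\tag{5}$$

*Under this law,*

$$\frac{\mathbb EY_i}{\lambda}=\frac{1-\lambda}{a_i-\lambda}+\sum_{j\ge1}\left[\frac{1+z}{Q^j+z}+\frac{1+z}{\alpha_iQ^j-z}\right].\tag{6}$$

*Proof.* See the Appendix. ∎

Run this stationary chain on the two-sided time axis. View each increase of $X_1'$ as the arrival of a customer, and serve customers in order of arrival. Condition on an arrival in slot 0. The sojourn times of successive customers then form a stationary sequence, with mean $\sum_i\mathbb EY_i/\lambda$ by Little's law [22].

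Normalize $X_1'(0)=0$. Then $X'(0)\le0$ in every coordinate, and the conditioning does not affect later slots. We can therefore couple $X'$ below the saturated chain. It follows that $S_N$ is at most the departure time of the $N$th customer to arrive after slot 0. With Lemma 1 this gives

$$\mathbb ET_n\le\frac{n+\kappa}{\lambda}+\sum_{i=2}^\ell\frac{\mathbb EY_i}{\lambda}.\tag{7}$$

Every term of (6) increases with $\lambda$. At $\lambda=a$, the series in (6) sum over $i\ge2$ to $\Phi_Q-\kappa/a$. For $i>k$, the first term of (6) is at most $p/(p-p_i)$. For $2\le i\le k$, it equals $1/a+p/(a^2\delta)$, where $\delta=1/\lambda-1/a$. Thus

$$D_Q(n)\le\bar D_Q+(n+\kappa)\delta+(k-1)\Big(\frac1a+\frac p{a^2\delta}\Big).$$

Taking the infimum over $\delta>0$ proves Theorem 1(a). ∎

### B. Proof of concentration

We first show that, for $t\geq 1$,

$$\begin{aligned}\mathbb P(T_n\le t)&\le e^{-2(n-at)^2/t}&&\text{if }at\le n,\\ \mathbb P(T_n>t)&\le Ce^{-c(at-n)^2/t}&&\text{if }at>n.\end{aligned}\tag{8}$$

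The first line is Hoeffding's inequality for the number of successes on link 1.

For the second, put $y=(at-n)/3$ and $\lambda=a-y/t$. Start the slowed chain from (5), with $X_1'(0)=0$. The coupling gives $R_t\ge X_1'(t)-\sum_iY_i(t)$. Since $n=\lambda t-2y$, the event $R_t<n+\chi_n$ requires either $X_1'(t)<\lambda t-y$, or that one of the $\ell$ variables $Y_2(t),\dots,Y_\ell(t),\chi$ exceed $y/\ell$.

The first event has probability at most $e^{-2y^2/t}$. By (5),

$$\pi_i(m)\le C(1-z/\alpha_i)(z/\alpha_i)^m,\qquad z/\alpha_i\le\lambda/a\le e^{-y/t},$$

with $C$ independent of $\lambda$. So $\mathbb P(Y_i>y/\ell)\le Ce^{-y^2/(\ell t)}$. Finally, $\mathbb P(\chi>y/\ell)\le2q^{y/\ell}$ by Lemma 1, and $y\le t$. This proves (8).

Theorem 2(a) follows from (8), because $0\le D_Q(n)\le C\sqrt n$ by Theorem 1(a).

We turn to Theorem 2(b). Put $\Lambda=\log^2n$. By (8) and the Gaussian tails of $\xi_k$, the values of $t$ with $|x|>\Lambda$ contribute a total error smaller than any power of $1/n$. We therefore assume $|x|\le\Lambda$. Since $\mathbb P(\chi\ne\chi_n)\le2q^{n+1}$, we may replace $\mathbb P(T_n\le t)$ by $\mathcal I[\zeta^n]$.

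The next step removes the integration variables that belong to the better links. Define

$$h(z)=\frac{(1+z)^t}{z^n},\qquad \psi(z)=\frac{\prod_{i>k}(z/\alpha_i)_\infty}{(q\alpha/z)_\infty^k\,(-z)_\infty^{\ell-1}},$$

and, for any $r>\alpha$,

$$J=\frac1{k!}\oint_{\gamma_r^k}\frac{\prod_{i\ne j}(1-z_i/z_j)}{\prod_j(1-\alpha/z_j)^k}\prod_{i\ne j}\frac{(qz_i/z_j)_\infty}{(q)_\infty}\prod_{j=1}^k\frac{\psi(z_j)h(z_j)}{\psi(\alpha)h(\alpha)}\frac{dz_j}{2\pi\mathrm iz_j}.\tag{9}$$

The value of $J$ does not depend on $r$.

**Proposition 3.** *Uniformly for $|x|\le\Lambda$, we have $\mathcal I[\zeta^n]=J+O(e^{-cn})$.*

*Proof.* See the Appendix. ∎

Choose $r=\alpha e^{1/(\sigma\Lambda)}$. On the circular part of $\gamma_r$, write $z=\alpha e^{w/\sigma}$ with $w=1/\Lambda+\mathrm i\theta$. There

$$\left|\frac{h(z)}{h(\alpha)}\right|=\frac{h(r)}{h(\alpha)}\left|\frac{1+z}{1+r}\right|^t\le Ce^{-c\theta^2}.$$

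On the straight part, if there is one, $|1+z|=|z|\le r$, so $|h(z)/h(\alpha)|\le r^{t-n}/h(\alpha)\leq Ce^{-cn}$. The remaining factors in (9) are bounded by a power of $n$. Hence, up to an error smaller than any power of $1/n$, we may restrict all variables to $|\theta_j|\le\Lambda$.

Using $at=n+\sigma x$, Taylor expansion in this range gives

$$\log\frac{h(z)}{h(\alpha)}=xw+\frac{w^2}2+\frac1\sigma\Big(\frac{px}2w^2+\frac{p-a}6w^3\Big)+\cdots,$$

$$(1-\alpha/z)^{-k}=\Big(\frac\sigma w\Big)^k\Big(1+\frac{kw}{2\sigma}+\cdots\Big),\qquad \frac{\psi(z)}{\psi(\alpha)}=1-\frac{Bw}\sigma+\cdots,$$

where the dots denote terms of order $\sigma^{-2}$ and higher. Differentiating $\log\psi$ gives

$$B=\sum_{j\ge1}\frac k{Q^j-1}+\sum_{j\ge0}\left[\sum_{i>k}\frac{\alpha}{\alpha_iQ^j-\alpha}+\frac{(\ell-1)\alpha}{Q^j+\alpha}\right].$$

The terms with $j\ge1$ add up to $a\Phi_Q$. Those with $j=0$ add up to $a\sum_{i>k}p_i/(p-p_i)+a(\ell-1)$. Therefore

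$$B=a(\bar D_Q+k-1).\tag{10}$$

The two products over $i\ne j$ in (9) have no relative correction of order $1/\sigma$, since the contributions of $(i,j)$ and $(j,i)$ cancel.

Let $\Sigma_m=\sum_jw_j^m$. For a polynomial $\phi$ in $x,w_1,\dots,w_k$, write

$$\langle\phi\rangle=\frac1{k!}\int\phi\,\Omega\prod_j\frac{dw_j}{2\pi\mathrm i},\qquad \Omega=\prod_{i\ne j}(w_i-w_j)\prod_jw_j^{-k}e^{xw_j+w_j^2/2},$$

where the integrals run upward along vertical lines in $\operatorname{Re}w>0$. The leading powers of $\sigma$ in (9) cancel. On our lines, $|\Omega|$ has Gaussian decay and integral $O(\Lambda^C)$. Expanding through order $\sigma^{-2}$ and restoring the full lines, we obtain

$$J=\langle1\rangle+\frac{\langle\phi_1\rangle}{\sigma}+\frac{\langle\phi_2\rangle}{\sigma^2}+O(\Lambda^C\sigma^{-3}).\tag{11}$$

Here

$$\phi_1=\Big(\frac k2-B\Big)\Sigma_1+\frac{px}2\Sigma_2+\frac{p-a}6\Sigma_3,$$

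and $\phi_2$ is a polynomial that does not depend on $n$ and vanishes at $w=0$.

**Lemma 2.** *We have*

$$\langle1\rangle=F_k(x),\quad\langle\Sigma_1\rangle=F_k'(x),\quad\langle\Sigma_2\rangle=-xF_k'(x),\quad\langle\Sigma_3\rangle=(x^2-k)F_k'(x).$$

*If the polynomial $\phi$ vanishes at $w=0$, then $\langle\phi\rangle=O(e^{-|x|/2})$.*

*Proof.* See the Appendix. ∎

By Lemma 2 and (10),

$$\langle\phi_1\rangle=F_k'(x)\Big[\frac{ka}2-B-\frac{1+p}6(x^2-k)\Big]=-F_k'(x)K(x).$$

The error in (2) is therefore $O(n^{-1}e^{-|x|/2}+\Lambda^Cn^{-3/2})$, which is $O(1/n)$. The values of $x$ are spaced $a/\sigma$ apart in $[-\Lambda,\Lambda]$, so these errors sum to $O(n^{-1/2})$. This proves Theorem 2. ∎

### C. Proof of Theorem 1(b)

Let $G(t)=F_k(x)-F_k'(x)K(x)/\sigma$, now for real $t$. Theorem 2(b) gives

$$\mathbb ET_n=\sum_{t\ge0}\mathbb P(T_n>t)=\sum_{t\ge0}\big(1-G(t)\big)+O(n^{-1/2}).$$

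By the midpoint rule, the last sum differs from $\int_{-1/2}^\infty(1-G(t))\,dt$ by at most $\frac18\int|G''(t)|\,dt=O(1/\sigma)$. Substituting $t=(n+\sigma x)/a$ shows that, up to an exponentially small error, the integral equals

$$\frac12+\frac{n+\sigma\mu_k}a+\frac{\mathbb EK(\xi_k)}a=\frac{n+\sigma\mu_k}a+\bar D_Q+\frac{k-1}2+\frac{(1+p)(\nu_k-k)}{6a}.$$

Subtracting $n/a$ completes the proof. ∎

## IV. Discussion and Conclusions

Theorem 1 separates the effect of the field from that of repeated worst links. However many links are worst,

$$D_Q(n)-D_\infty(n)\longrightarrow\Phi_Q .$$

The field thus costs a bounded number of slots, even when the delay function itself is unbounded.

This cost can exceed the infinite-field delay function. For the example $p_1=0.5$, $p_2=0.3$ of [4], we have $\bar D_\infty=2.5$ and $\bar D_2\approx8.25$. For identical links,

$$\Phi_Q=\frac{\ell\kappa}{1-p}+(\ell-1)\sum_{j\ge1}\frac1{pQ^j+1-p}.$$

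The first term is $\ell$ times the limiting cost of the field on a single link. The second costs $\log_Q(1/p)+O(1)$ slots per relay as $p\to0$, so the penalty is large on very reliable links.

Proposition 1, Theorem 1(a) and the sharper bound (7) hold for every batch size and line length. By continuity, Theorem 1(a) also covers lossless links, provided $p>0$. Theorem 1(b) and Theorem 2 concern a fixed network. We do not claim that they are uniform as $\ell$ grows, as some $p_i$ approaches $p$, or as some $p_i$ approaches $0$ or $1$. Formula (4) remains valid along such limits and may serve as a starting point for studying them.

## Appendix

We use the following facts about the $q$-Whittaker polynomials $P_\beta(z_1,\dots,z_\ell)$, for $0<q<1$. These are the Macdonald polynomials with second parameter zero; see [23, Ch. VI, §§4, 6, 9] and [16, §3.1]. They are homogeneous, are indexed by integer vectors $\beta_1\ge\dots\ge\beta_\ell\ge\beta_{\ell+1}=0$, and form a basis of the symmetric polynomials.

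- **(W1)** $\mathcal WP_\beta=q^{\beta_\ell}P_\beta$, where
$$(\mathcal W\Psi)(z)=\sum_i\prod_{j\ne i}\frac{z_j}{z_j-z_i}\,\Psi(z_1,\dots,qz_i,\dots,z_\ell).$$
- **(W2)** $(z_1\cdots z_\ell)^nP_\beta=P_{\beta+n}$, where $n$ is added to $\beta_1,\dots,\beta_\ell$.
- **(W3)** If all $|y_iz_j|<1$, then
$$\prod_{i,j}\frac1{(y_iz_j)_\infty}=\sum_\beta\frac{P_\beta(y)P_\beta(z)}{\prod_{i\le\ell}(q)_{\beta_i-\beta_{i+1}}}.$$
- **(W4)** On a torus $|z_1|=\dots=|z_\ell|$,
$$\frac1{\ell!}\oint P_\beta(z)P_{\beta'}(1/z)\prod_{i\ne j}(z_i/z_j)_\infty\prod_j\frac{dz_j}{2\pi\mathrm iz_j}=\frac{\mathbf 1\{\beta=\beta'\}}{\prod_{i<\ell}(q^{\beta_i-\beta_{i+1}+1})_\infty}.$$

**Proof of Proposition 1.** The saturated chain is defined for every $q\in[0,1)$. Both sides of the first identity are continuous in $q$ and in the $\alpha_i$. To prove it, we may therefore assume that $q>0$ and that no ratio $\alpha_i/\alpha_j$ with $i\ne j$ is an integer power of $q$.

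*Step 1: a recursion for moments.* For $\ell\ge y_1\ge\dots\ge y_d\ge0$, let $u_t(y)=\mathbb E\prod_jq^{X_{y_j}(t)}$, with $q^{X_0}=0$. Then $u_t(y)=0$ if $y_d=0$, and $u_0(y)=1$ if $y_d\ge1$. From (3), for $m\ge1$,

$$\mathbb E\big[q^{mX_i(t+1)}\,\big|\,X(t)\big]=q^{mX_i(t)}+a_i(1-q^m)\Big(q^{(m-1)X_i(t)+X_{i-1}(t)}-q^{mX_i(t)}\Big).$$

Let $[m]=(1-q^m)/(1-q)$ and $\mathcal B_ju(y)=(1-q)a_{y_j}\big(u(y-e_j)-u(y)\big)$, where $e_j$ is the $j$th unit vector. Split $y$ into maximal blocks of equal entries. The coordinates of the chain move independently given $X(t)$, so for $y_d\ge1$

$$u_{t+1}(y)=\prod_{\text{blocks}}\big(1+[m]\,\mathcal B_j\big)\,u_t(y),\tag{12}$$

where $m$ is the size of the block and $j$ is its last index. Lowering a last index preserves the ordering of $y$. Hence (12) and the two boundary conditions determine $u$.

*Step 2: solution of the recursion.* Choose circles $C_1,\dots,C_d$ in the open right half-plane. Each should enclose all the $\alpha_i$, and $C_j$ should enclose $C_{j+1}$ and $qC_{j+1}$. We claim that

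$$u_t(y)=(-1)^dq^{\binom d2}\oint_{C_1}\!\!\cdots\oint_{C_d}\prod_{i<j}\frac{z_i-z_j}{z_i-qz_j}\prod_jg_{y_j}(z_j)\frac{dz_j}{2\pi\mathrm iz_j},\tag{13}$$

where

$$g_m(z)=\Big(\frac{1+qz}{1+z}\Big)^t(1+z)^{m-1}\prod_{i\le m}\frac{\alpha_i}{\alpha_i-z}.$$

If $y_d=0$, there is no pole inside $C_d$ and the integral vanishes. If $t=0$ and $y_d\ge1$, expand the contours to infinity, starting with $C_1$. The integrand is $O(z_j^{-2})$ at infinity, and only the pole at $0$ is crossed. These residues multiply to $(-1)^dq^{-\binom d2}$, so (13) equals 1.

To check (12), put $b_j=-(1-q)z_j/(1+z_j)$. Since $a_m(g_{m-1}-g_m)=-\frac z{1+z}g_m$, the operator $\mathcal B_j$ multiplies the integrand by $b_j$. Increasing $t$ by one multiplies it by $\prod_j(1+b_j)$. For a block whose indices we label $1,\dots,m$, telescoping gives

$$\prod_{j=1}^m(1+b_j)-(1+[m]b_m)=\sum_{j=1}^{m-1}[j]\,\big(b_j(1+b_{j+1})-qb_{j+1}\big)\prod_{i=j+2}^m(1+b_i).$$

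Moreover,

$$b_j(1+b_{j+1})-qb_{j+1}=-\frac{(1-q)(z_j-qz_{j+1})}{(1+z_j)(1+z_{j+1})}.$$

This factor cancels the pole at $z_j=qz_{j+1}$, so $C_j$ can be shrunk onto $C_{j+1}$. Since $y_j=y_{j+1}$, the integrand is then antisymmetric in $z_j,z_{j+1}$ and integrates to zero. Applying this to one block at a time verifies (12), and (13) follows.

*Step 3: operator form.* Take $y=(\ell,\dots,\ell)$, and note that

$$g_\ell(z)=\frac{f(qz)}{f(z)}\prod_i\frac{\alpha_i}{\alpha_i-z}.$$

The residue at $z_d=\alpha_i$, together with the factor $-q^{d-1}$, produces the coefficient

$$\frac{f(q\alpha_i)}{f(\alpha_i)}\prod_{j\ne i}\frac{\alpha_j}{\alpha_j-\alpha_i}$$

and replaces $\alpha_i$ by $q\alpha_i$ in the remaining integral. Put $\Psi(z)=\prod_jf(z_j)$ and $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)$. Induction on $d$ gives

$$\mathbb Eq^{dR_t}=\frac{(\mathcal W^d\Psi)(\boldsymbol\alpha)}{\Psi(\boldsymbol\alpha)}.\tag{14}$$

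*Step 4: the distribution.* Write the entire function $(q^{1-n}s)_\infty$ as $\sum_dc_ds^d$. By Lemma 1,

$$\mathbb P(R_t\ge n+\chi)=\mathbb E(q^{R_t-n+1})_\infty=\sum_dc_d\,\mathbb Eq^{dR_t}.$$

In view of (14), it suffices to prove

$$\sum_dc_d(\mathcal W^d\Psi)(\boldsymbol\alpha)=\frac{(q)_\infty^\ell}{\ell!}\oint_{\gamma_r^\ell}\zeta^n\frac{\prod_{i\ne j}(z_i/z_j)_\infty}{\prod_{i,j}(\alpha_i/z_j)_\infty}\,\Psi(z)\prod_j\frac{dz_j}{2\pi\mathrm iz_j}.\tag{15}$$

First replace $\Psi$ by $P_\beta$. By (W1), the left side is $(q^{\beta_\ell-n+1})_\infty P_\beta(\boldsymbol\alpha)$. On the right, deform the contours to $|z_j|=r$ and apply (W3), (W2) and (W4). The result is $0$ if $\beta_\ell<n$, and $\frac{(q)_\infty}{(q)_{\beta_\ell-n}}P_\beta(\boldsymbol\alpha)$ otherwise. The two sides agree, so (15) holds for all symmetric polynomials.

By our assumption on the ratios, the coefficients of $\mathcal W$ are uniformly bounded on the points $(q^{m_1}\alpha_1,\dots,q^{m_\ell}\alpha_\ell)$. Hence

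$$|(\mathcal W^d\Psi)(\boldsymbol\alpha)|\le C^d\sup_{[0,r]^\ell}|\Psi|.$$

Both sides of (15) are therefore continuous under uniform convergence of $f$ on the closed convex region bounded by $\gamma_r$. The function $f$ is holomorphic near this region, so by Runge's theorem it is a uniform limit of polynomials there. This proves (15) and the first identity.

Finally, $\chi-\chi_n$ is independent of $\chi_n$, and the reciprocal of its generating function is

$$\frac{(q^{n+1}s)_\infty}{(q^{n+1})_\infty}=\sum_{j\geq0}v_js^j.$$

Hence $\mathbb P(R_t\ge n+\chi_n)=\sum_jv_j\,\mathbb P(R_t\ge n+j+\chi)$. Lemma 1 and the first identity now give the second. ∎

**Proof of Proposition 2.** The $q$-binomial theorem states that $\sum_m\frac{(b)_m}{(q)_m}s^m=\frac{(bs)_\infty}{(s)_\infty}$ for $|s|<1$. It shows that (5) is a probability law, with mean

$$z\frac{d}{dz}\log\frac{(-z)_\infty}{(z/\alpha_i)_\infty}.$$

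Dividing by $\lambda=z/(1+z)$ gives (6).

Let $A_i$ indicate that $X_i'$ increases in a given slot. The next value of $Y_i$ is then $Y_i^+=Y_i+A_{i-1}-A_i$. With $s_m=a_i(1-q^m)$, the law (5) satisfies

$$\lambda\,\pi_i(m)(1-s_m)=(1-\lambda)\,\pi_i(m+1)s_{m+1}.$$

Suppose that $Y_i$ has law $\pi_i$ and that $A_{i-1}$ is an independent Bernoulli variable with mean $\lambda$. Then, with $\pi_i(-1)=0$,

$$\mathbb P(Y_i^+=m,\,A_i=1)=\lambda\pi_i(m)s_m+(1-\lambda)\pi_i(m+1)s_{m+1}=\lambda\pi_i(m),$$

$$\mathbb P(Y_i^+=m,\,A_i=0)=(1-\lambda)\pi_i(m)(1-s_m)+\lambda\pi_i(m-1)(1-s_{m-1})=(1-\lambda)\pi_i(m).$$

So $Y_i^+$ and $A_i$ are independent and have the same two laws. Starting from the product law, induction along the line shows that $Y_2^+,\dots,Y_i^+,A_i$ are independent with these laws for each $i$. The product law is therefore stationary. ∎

**Proof of Proposition 3.** Let $\varrho(z)=|1+z|\,|z|^{-a}$. Since $|at-n|\le\sigma\Lambda$, we have $|h(z)|=\varrho(z)^te^{o(n)}$ on any fixed annulus. The function $\varrho$ is strictly increasing on $[\alpha,\infty)$. On $\gamma_r$ it is at most $\varrho(r)$, because it equals $|z|^p$ on the straight part.

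Fix $r>\alpha$ so close to $\alpha$ that no point $\alpha_iq^m$ lies in $(\alpha,r]$. Assume first that no ratio $\alpha_i/\alpha_j$ with $i>k$ and $j\ne i$ is an integer power of $q$. Shrink all contours in $\mathcal I[\zeta^n]$ to $\gamma_r$. The poles crossed are simple, and are the points $\alpha_iq^m>r$ with $i>k$. We obtain a finite sum in which each variable either runs over $\gamma_r$ or is evaluated at a pole.

If two variables are evaluated at poles with the same index $i$, the numerator $\prod(z_i/z_j)_\infty$ vanishes. Each remaining term is described by a set $I\subset\{k+1,\dots,\ell\}$ and exponents $m_i\ge0$ for $i\in I$. Its modulus is at most

$$e^{o(n)}\prod_{i\in I}\Big(\frac{\varrho(\alpha_iq^{m_i})}{\varrho(\alpha_i)}\Big)^t\prod_{i\notin I}\Big(\frac{\varrho(r)}{\varrho(\alpha_i)}\Big)^t,$$

where the second product includes the indices $i\le k$.

The ratios with $i\le k$ tend to 1 as $r\downarrow\alpha$. Those with $i>k$ are at most 1. At least one of them is bounded away from 1, uniformly as $r\downarrow\alpha$, unless $I=\{k+1,\dots,\ell\}$ and all $m_i=0$. For $r$ close enough to $\alpha$, all terms other than these exceptional ones are thus $O(e^{-cn})$.

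There are $\ell!/k!$ exceptional terms, all equal. Consider the one with $z_i=\alpha_i$ for $i>k$. Each residue contributes $1/(q)_\infty$. The numerator factors $(z_i/z_j)_\infty$ with $i>k$ and $j\neq i$ cancel the denominator factors $(\alpha_i/z_j)_\infty$. What remains of the cross terms is

$$\prod_{j\le k}\prod_{i>k}\frac{(z_j/\alpha_i)_\infty}{(\alpha/\alpha_i)_\infty}.$$

Using $(s)_\infty=(1-s)(qs)_\infty$ in the factors with $i,j\le k$, we see that the exceptional terms add up to $J$.

For general parameters, replace $\alpha_i$ by $\alpha_i(1+\omega)^i$ for $i>k$, where $\omega$ is complex. The difference $\mathcal I[\zeta^n]-J$ is holomorphic in a disc about $\omega=0$ that does not depend on $n$ or $t$. On a small fixed circle $|\omega|=\epsilon$, the assumption on the ratios holds and no pole meets $\gamma_r$. The strict inequalities above persist by continuity, so the difference is $O(e^{-cn})$ uniformly on this circle. The maximum principle gives the same bound at $\omega=0$. ∎

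**Proof of Lemma 2.** By the Vandermonde formula,

$$\Omega=\det[w_j^{-i}]\,\det[w_j^{i-1}]\prod_je^{xw_j+w_j^2/2}.$$

Andréief's identity states that

$$\frac1{k!}\int\det[u_i(w_j)]\det[v_i(w_j)]\,dw_1\cdots dw_k=\det\Big[\int u_i(w)v_j(w)\,dw\Big].$$

It shows that $\langle1\rangle$ is the determinant with entries

$$\int w^{j-1-i}e^{xw+w^2/2}\frac{dw}{2\pi\mathrm i}=\int_{-\infty}^x\frac{(x-y)^{i-1}}{(i-1)!}\,\varphi^{(j-1)}(y)\,dy.$$

Applying the identity again, in the opposite direction, gives

$$\langle1\rangle=\frac1{1!\cdots k!}\int_{(-\infty,x]^k}\prod_{i<j}(y_i-y_j)^2\prod_i\varphi(y_i)\,dy=F_k(x).$$

Differentiation in $x$ gives $\langle\Sigma_1\rangle=F_k'(x)$. Next,

$$\sum_j\partial_j(w_j\Omega)=(x\Sigma_1+\Sigma_2)\Omega,\qquad\sum_j\partial_j(w_j^2\Omega)=(k\Sigma_1+x\Sigma_2+\Sigma_3)\Omega.$$

Both left sides integrate to zero, which yields $\langle\Sigma_2\rangle$ and $\langle\Sigma_3\rangle$.

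For the last claim, if $x\le0$, integrate along $\operatorname{Re}w_j=1$. If $x>0$, move each line to $\operatorname{Re}w_j=-1$, collecting residues at $0$. A term in which some variable remains on a line is at most $e^{-x}$ times a polynomial in $x$. The term with residues in all the variables is zero, because every monomial in the Laurent expansion of $\phi\,\Omega$ has total degree greater than $-k$ in $w$. ∎
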